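# COUNTING THE SPARSEST MARKOWITZ PORTFOLIOS BY A CONVEX–CONCAVE THIRD PHASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When $m$ assets are observed over $N<m$ periods, the sample Markowitz problem with gross exposure bound $\eta$ can have many sparsest solutions. We ask how many there are, and how many of them the two-phase approach of Wang and Sun can return. We assume that the return histories, net of the target return, are i.i.d. centered Gaussian vectors, that $\eta$ is fixed, and that $m$ grows faster than $N\log N$ but at most polynomially. We prove that the value of one explicit convex–concave problem determines each number for the observed sample, up to a factor tending to one in probability. When also $m=o(N^{3/2})$, no formula that ignores the data is accurate even to a constant factor. For independent assets with a common variance, we also find the true variance of almost all these portfolios.

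*2020 Mathematics Subject Classification.* Primary: 90C15, 60D05; Secondary: 91G10.

*Key words and phrases.* Sparse Markowitz portfolio selection, sample average approximation, vertex counting, saddle point, convergence analysis.

## 1. Introduction.

Let $r^1,\dots,r^N\in\mathbb R^m$ be observed returns, with sample mean $\hat\mu$ and sample covariance matrix $\hat C$. The sample average approximation (SAA) of the Markowitz model [19] with target return $\rho$ and gross exposure bound $\eta\ge1$ is
$$\min\ w^T\hat Cw\quad\text{s.t.}\quad w^T\hat\mu=\rho,\quad w^T\mathbf 1=1,\quad \|w\|_1\le\eta. \tag{1}$$
Let $\mathcal H$ be its solution set. Building on [8], Wang and Sun [22] study
$$\min\ \|w\|_0\quad\text{s.t.}\quad w\in\mathcal H. \tag{2}$$
Their first phase solves (1), and their second phase minimizes $\|w\|_1$ over $\mathcal H$. They bound the support of a solution of (2) and quote restricted isometry conditions for uniqueness. All their empirical examples have $N<m$. How many solutions does (2) have in that situation, and how many of them survive the second phase?

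Three lines of work bear on this question.

1. Degenerate sample portfolios: Kondor, Papp and Caccioli [17] use the replica method to locate the degeneration of $\ell_1$ regularized variance minimization at $m=2N$. Chang, Ding, Shi and Zhang [7] analyze the zero variance portfolio of least Euclidean norm. These works do not count sparse solutions.

2. Random cones: For $\eta=1$ and Gaussian data, our count is the facet number of a random cone. Its expectation is known [11], as are the asymptotics of such expectations [13]. The closest result is that of Kabluchko [16], who obtains its limit law for fixed $N$ and $m\to\infty$.

3. Counting algorithms: Approximate counting of the vertices of a polytope is hard in the worst case [14]. For $\eta=1$ our count is also an unnormalized simplicial depth, which the algorithm of [1] approximates in time $\tilde O(m^{N/2+1})$.

We add a third phase, a strongly convex–concave problem whose value $F$ is found by $O(\log m)$ gradient steps. Suppose that the returns are Gaussian in the sense of Assumption 1, that $\eta$ is fixed, and that $N\log N\ll m\le N^{O(1)}$. Theorem 2.1 states that (2) has
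$$(1+o_P(1))\,\bar Z e^{F}$$
solutions, where $\bar Z$ is explicit and deterministic. The case $\eta=1$ counts the vertices at which the second phase can stop. For $m=o(N^{3/2})$, the logarithm of the count has diverging Gaussian fluctuations (Theorem 4.1), and $F$ captures them up to $o_P(1)$. We know of no earlier formula or polynomial time method with this accuracy in that range.

The third phase is a free energy of Thouless–Anderson–Palmer type [21], and its use for counting resembles the maximum entropy method of Barvinok and Hartigan [5]. The idea of computing moments conditionally on a solution of such equations comes from [6], [10], and the Kac–Rice treatment of these solutions from [12], [15]. Our task is to carry this out for sparse solutions of a linear system, with relative error $o(1)$.

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density, and $\mathbb R^S$ for the vectors supported in $S$. The restriction of $x$ to $S$ is $x_S$. Positive constants $c,C$ may change from line to line, and depend only on $\eta$ and on a bound for $\log m/\log N$.

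Section 2 constructs the third phase and states the main theorem. Section 3 proves it, Section 4 gives applications, and Section 5 concludes.

## 2. Model construction and the third phase.

Let $X$ be the $N\times m$ matrix with rows $(r^j-\rho\mathbf 1)^T$. Put $K=\ker X$, let $P$ be the orthogonal projection onto $K$, and set
$$P^\perp=I-P,\qquad s=N+1,\qquad p=s/m.$$

**Assumption 1.** $X=\Lambda G$, where $G$ has i.i.d. standard normal entries and $\Lambda$ is an invertible $N\times N$ matrix, which may be random.

**Assumption 2.** The bound $\eta\in[1,\infty)$ is fixed, $N\to\infty$, $m/(N\log N)\to\infty$ and $\log m=O(\log N)$.

Thus $K$ is a uniformly distributed subspace of codimension $N$, and $p\log N\to0$. Assumption 1 covers i.i.d. returns with law $\mathcal N(\rho\mathbf 1,\sigma_0^2I)$. It also allows common stochastic volatility, serial correlation, and factors with i.i.d. centered Gaussian loadings. It excludes a market factor whose loadings have nonzero mean. Both assumptions are in force from now on.

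### 2.1. The sparsest solutions.

Define
$$f(y)=\eta y-|y|,\qquad \Phi(w)=\sum_if(w_i),\qquad \mathcal C=\{w:\Phi(w)\ge0\}.$$
Let $Z=Z_\eta$ be the number of sets $S$ with $|S|=s$ and $K\cap\mathbb R^S\cap\mathcal C\ne\{0\}$.

**Proposition 1.** With probability tending to one, (i) problem (2) has exactly $Z_\eta$ solutions, each holding $N+1$ assets; (ii) the optimal set of the second phase is a polytope whose vertices are the $Z_1$ long-only solutions of (2).

**Proof.** A vector with $w^T\mathbf 1=1$ has sample mean $\rho$ and sample variance zero exactly when $w\in K$. By Wendel's theorem [23], the polytope $\{w\in K:w\ge0,\ w^T\mathbf 1=1\}$ is nonempty with probability $\mathbb P(\mathrm{Bin}(m-1,1/2)\ge N)\to1$. On this event $\mathcal H=\{w\in K\cap\mathcal C:w^T\mathbf 1=1\}$, and the polytope is the optimal set of the second phase.

Almost surely any $N$ columns of $X$ are linearly independent. Hence nonzero elements of $K$ have at least $s$ nonzero entries, and $K\cap\mathbb R^S$ is a line when $|S|=s$. Both claims follow. $\square$

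### 2.2. The third phase.

Let $g$ be standard normal. For $\eta>1$, the function $\lambda\mapsto\mathbb Ee^{\lambda f(g)}$ is strictly convex, decreases at $0$ and tends to infinity. Let $\lambda>0$ be its minimizer, let $\kappa$ be its minimum, and let $Y$ have density $\kappa^{-1}e^{\lambda f(y)}\phi(y)$. For $\eta=1$, put $\kappa=1/2$ and $Y=|g|$.

In both cases $\mathbb Ef(Y)=0$, so $\mathbb EY>0$. Integration by parts and the identity $yf'(y)=f(y)$ give $\mathbb EY^2=1$. Set
$$\theta=(\mathbb EY)^2,\qquad \varsigma^2=\mathbb Ef(Y)^2,\qquad \bar Z=2\binom ms\kappa^s\omega,$$
where $\omega=(2\pi s\lambda^2\varsigma^2)^{-1/2}$ for $\eta>1$ and $\omega=1$ for $\eta=1$. By [4], $\mathbb EZ\sim\bar Z$, although we shall not use this.

For $z=(t,l)$ and $x\in\mathbb R$, define
$$\psi^\circ(z,x)=\log\big(1-p+p\,\mathbb Ee^{t+lf(Y)+xY}\big).$$
When $\eta=1$ we have $f(Y)=0$. In that case $l$ and the other coordinates associated with $f$ are deleted throughout.

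The Hessian of $\psi^\circ$ at the origin is $p$ times the Gram matrix of $1,f(Y),Y$, up to $O(p^2)$. This Gram matrix is positive definite, and the third derivatives of $\psi^\circ$ are $O(p)$ on the unit ball.

We modify $\psi^\circ$ away from the origin. Let $\psi_2$ be its second order Taylor polynomial at $0$. Let $\chi$ be a smooth cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
$$\psi=\psi_2+\chi(\cdot/\delta)(\psi^\circ-\psi_2).$$
The last term has Hessian $O(\delta p)$. So for a small fixed $\delta>0$ and large $N$, we have $cpI\preceq\nabla^2\psi\preceq CpI$ everywhere. Define
$$\Gamma(h)=\min_{z}\Big\{\sum_{i=1}^m\psi(z,h_i)-st\Big\},$$
and let $z(h)$ be the minimizer. Since $\nabla\psi(0)=(p,0,p\sqrt\theta)$, strong convexity gives
$$\Gamma(0)=0,\quad\nabla\Gamma(0)=p\sqrt\theta\,\mathbf 1,\quad cpI\preceq\nabla^2\Gamma\preceq CpI,\quad\|z(h)\|\le C\|h\|_\infty. \tag{3}$$

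The third phase is the problem
$$F=\max_{a\in K}\ \min_{b\in K^\perp}\ \Big\{\Gamma(a+b)-\tfrac12\|a\|^2\Big\}. \tag{4}$$
By (3), for large $N$ it is strongly concave in $a$ and strongly convex in $b$.

**Theorem 2.1.** Under Assumptions 1 and 2,
$$\frac{Z_\eta}{\bar Ze^F}\longrightarrow1\quad\text{in probability.}$$

**Remark 1.** In [22] the target $\rho$ is the average of the observed returns. Theorem 2.1 also holds for this choice when all returns are i.i.d. normal. Indeed, rescale to unit variance. The component of $X$ orthogonal to $\mathbf 1$ is unaffected by the choice of $\rho$, and by rotation invariance the conditional law of $K$ given $X\mathbf 1$ depends only on $\|X\mathbf 1\|$. The law of $\|X\mathbf 1\|^2/m$ changes from $\chi^2_N$ to $\chi^2_{N-1}$, and the total variation distance between these laws tends to zero.

## 3. Convergence analysis.

We prove Theorem 2.1 in two steps. First we locate the saddle point of (4) and find the law of $K$ given a small perturbation of it. Then we compute two moments of $Z$ under this law. We use the following facts.

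**(A)** The group $SO(n)$ with the Hilbert–Schmidt metric satisfies a logarithmic Sobolev inequality with constant $C/n$ [20]. Hence, for smooth $u$ and $k\ge2$,
$$\|u-\mathbb Eu\|_{L^k}\le C\sqrt{k/n}\,\big\|\,\|\nabla u\|\,\big\|_{L^k}$$
by [2]. Also $\mathbb Ee^{u-\mathbb Eu}\le e^{CL^2/n}$ if $u$ is $L$-Lipschitz.

**(B)** Linear images of log-concave laws are log-concave. A log-concave density on $\mathbb R^j$, $j\le2$, with covariance at least $\gamma I$ is bounded by $C\gamma^{-j/2}$ [18]. Log-concave densities that converge weakly to a nondegenerate normal law converge uniformly [9, Proposition 2].

### 3.1. The saddle point.

Put $\Psi(h)=\Gamma(h)-\frac12\|Ph\|^2$. The saddle point $h^*=a^*+b^*$ of (4) solves $\nabla\Gamma(h)=Ph$, and $F=\Psi(h^*)$. We use the dual norms
$$\|x\|_+^2=\|Px\|^2+p\|P^\perp x\|^2,\qquad\|x\|_-^2=\|Px\|^2+p^{-1}\|P^\perp x\|^2.$$
For a fixed unit vector $e$, the variable $\|P^\perp e\|^2$ has law $\mathrm{Beta}(N/2,(m-N)/2)$. Its $k$th moment is at most $(3p)^k$ for integers $k\le N$. Hence
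$$\big\|\,\|e\|_-\big\|_{L^{2k}}\le2\qquad(1\le k\le N). \tag{5}$$

**Proposition 2.** (i) The map $\nabla\Psi$ is a diffeomorphism of $\mathbb R^m$. Moreover, $\|h^*\|_+\le Cp\|\mathbf 1\|_-$ and $F=O_P(pN)$.

(ii) With probability tending to one, $\|h^*\|_\infty\le C\sqrt{p\log N}$.

(iii) With $a_0=p\sqrt\theta\,P\mathbf 1$ and $b_0=-\sqrt\theta\,P^\perp\mathbf 1$,
$$\|a^*-a_0\|=o_P(p\sqrt m),\qquad\|b^*-b_0\|=o_P(\sqrt N).$$

**Proof.** (i) Let $H$ be symmetric with $cpI\preceq H\preceq CpI$. The cross terms cancel in the next expression, so
$$(P^\perp x-Px)^T(H-P)x\ge c\|x\|_+^2. \tag{6}$$
Together with a direct upper bound, this gives
$$c\|x\|_+\le\|(H-P)x\|_-\le C\|x\|_+. \tag{7}$$
Apply (7) to averages of $\nabla^2\Gamma$ along segments. It shows that $\nabla\Psi$ is an injective and proper local diffeomorphism, hence a diffeomorphism. It also gives $\|h^*\|_+\le C\|\nabla\Gamma(0)\|_-$. Taylor's formula at $h^*$ gives $|F-\Psi(0)|\le C\|h^*\|_+^2=O_P(p^2m)$.

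(ii) Regard $h^*$ as a function on $SO(m)$. Rotate $K$ with skew-symmetric generator $\Omega$, so that $\dot P=\Omega P-P\Omega$. Differentiating $\nabla\Gamma(h^*)=Ph^*$ gives
$$(\nabla^2\Gamma-P)\dot h^*=P^\perp\Omega a^*-P\Omega b^*.$$
The right side has $\|\cdot\|_-$ norm at most $p^{-1/2}\|\Omega\|_{\rm HS}\|h^*\|_+$. By (7) and (i),
$$\|\nabla h_i^*\|\le C\sqrt p\,\|e_i\|_-\|\mathbf 1\|_-,$$
where $e_i$ is the $i$th coordinate vector.

Take $k=\lceil2\log m\rceil$. Then (A), (5) and Hölder's inequality give $\|h_i^*-\mathbb Eh_i^*\|_{L^k}\le C\sqrt{kp}$. By exchangeability, $(\mathbb Eh_i^*)^2\le\mathbb E\|h^*\|^2/m\le Cp$. Markov's inequality and a union bound finish the proof.

(iii) If $\|h\|_\infty\to0$, then $z(h)\to0$, and $\psi=\psi^\circ$ near each point $(z(h),h_i)$. Since $\mathbb EY^2=1$, we have uniformly in $i$
$$\partial_i\Gamma(h)=p\alpha+(p+o(p))h_i, \tag{8}$$
where $\alpha=\sqrt\theta+o(1)$ does not depend on $i$.

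Apply this at $h^*$, where $\nabla\Gamma=a^*$. It gives the estimate for $a^*$, because $\|P^\perp\mathbf 1\|=O_P(\sqrt N)$. Projecting (8) onto $K^\perp$ gives $0=\alpha P^\perp\mathbf 1+b^*+o(\|h^*\|)$, and $\|h^*\|=O_P(\sqrt N)$ by (i). $\square$

**Remark 2.** By (6) and (7), the iteration
$$h\leftarrow h+\gamma(P-p^{-1}P^\perp)\nabla\Psi(h)$$
is a contraction in $\|\cdot\|_+$ for a small constant $\gamma$, with a rate independent of $N$. Starting from $0$, it determines $F$ within $1/m$ in $O(\log m)$ steps. Each step needs a projection and a strongly convex minimization in at most two variables.

For nonzero orthogonal vectors $a,b$, let $Q_{a,b}$ be the uniform law on the subspaces $K$ of codimension $N$ with $a\in K\subset b^\perp$.

**Proposition 3.** Let $\zeta$ be independent of $K$ and uniform on the ball of radius $m^{-10}$. Let $h$ solve $\nabla\Psi(h)=\zeta$, and put $a=Ph$ and $b=P^\perp h$. Then the conditional law of $K$ given $(a,b)$ is within $C\sqrt p$ of $Q_{a,b}$ in total variation.

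**Proof.** Put $H=\nabla^2\Gamma(h)$, and let $\varrho$ be the density of $\zeta$. By Proposition 2(i), the joint law of $(K,h)$ is
$$\varrho(\nabla\Gamma(h)-Ph)\,|\det(H-P)|\,dK\,dh,$$
where $dK$ is the uniform law. Conditioning $dK$ on $Ph=a$ gives $Q_{a,b}$ and makes the first factor constant. So the required conditional law has density proportional to $J=|\det(H-P)|$ with respect to $Q_{a,b}$.

Let the columns of $U$ form an orthonormal basis of $K^\perp$, and put $B=H(I-H)^{-1}$. Sylvester's determinant identity gives
$$J=\det(I-H)\det(U^TBU).$$
Under a rotation of $U$ with generator $\Omega$, the derivative of $\log J$ is $2\operatorname{tr}[(U^TBU)^{-1}U^TB\Omega U]$. Since $B$ has bounded condition number, this is at most $C\sqrt N\|\Omega\|_{\rm HS}$ in absolute value.

Apply (A) to the group $SO(m-2)$ fixing $a$ and $b$. Under $Q_{a,b}$ we obtain $\mathbb EJ^2/(\mathbb EJ)^2\le e^{Cp}$, which proves the claim. $\square$

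Call a pair of orthogonal vectors $(a,b)$ *regular* if all $b_i\neq0$ and $h=a+b$ satisfies
$$\|\nabla\Gamma(h)-a\|\le m^{-10},\qquad\|h\|_\infty\le C\sqrt{p\log N},\qquad\|b\|\ge c\sqrt N. \tag{9}$$
In Proposition 3, (7) gives $\|h-h^*\|\le Cm^{-9}$, and hence $\Psi(h)=F+o(1)$. Also $h$ has a density given $K$, so almost surely all $b_i\ne0$. By Proposition 2, and since $\|P^\perp\mathbf 1\|^2/N\to1$ in probability, that pair is regular with probability tending to one.

### 3.2. A local limit theorem.

In this subsection and the next, fix a deterministic sequence of regular pairs. Put
$$\hat Z=\bar Ze^{\Gamma(h)-\|a\|^2/2},\qquad\hat a=a/\|a\|,\qquad\Pi=I-\hat a\hat a^T,\qquad A(w)=\hat a^T(w-a).$$
By (8), uniformly in $i$,
$$a_i=(1+o(1))p\sqrt\theta,\qquad\hat a_i=(1+o(1))m^{-1/2}. \tag{10}$$

For $|S|=s$, the space $L_S=\mathbb R^S\cap b^\perp$ has dimension $N$. Define a measure $\nu$ on the union of these spaces by
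$$\nu(dw)=\frac{2(2\pi)^{-N/2}}{\hat Z}\,1_{\mathcal C}(w)\,e^{-\|\Pi w\|^2/2-A(w)^2/2}\,dw\quad\text{on }L_S. \tag{11}$$

**Proposition 4.** (i) The total mass of $\nu$ tends to $1$.

(ii) For each $\epsilon>0$, we have $\nu\big(\sum_{i\in S}e^{w_i^2/4}>N/\epsilon\big)\le C\epsilon+o(1)$, where $S$ is the support of $w$.

(iii) If $\|x\|_\infty\le\sqrt N$, then
$$\int e^{x^T(w-a)}\,d\nu\le CN^2\exp\Big(Cp\sum_ix_i^2e^{x_i^2}\Big).$$

**Proof.** Write $z(h)=(t,l)$. Let $W_1,\dots,W_m$ be independent, where $W_i$ has law proportional to
$$(1-p)\delta_0+p\,e^{t+lf(y)+h_iy}\,\mathbb P(Y\in dy).$$
Let $S$ be the support of $W$ and $\sigma\in\{0,\pm1\}^m$ its sign pattern. Uniformly in $i$, we have $q_i=\mathbb P(W_i\ne0)=(1+o(1))p$, and the law of $W_i$ given $W_i\neq0$ converges with all moments to that of $Y$. The optimality of $z(h)$ and (9) give
$$\mathbb E|S|=s,\qquad\mathbb E\Phi(W)=0,\qquad\|\mathbb EW-a\|\le m^{-10}. \tag{12}$$

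On $b^\perp$ we have $h^Tw=a^Tw$, and therefore
$$\|\Pi w\|^2+A(w)^2=\|w\|^2-2h^Tw+\|a\|^2.$$
Let $\varrho_S$ be the density on $\mathbb R^S$ of the law of $W$ restricted to support $S$. Put $\beta=\binom msp^s(1-p)^{m-s}\sim(2\pi s)^{-1/2}$. Substitution into (11) gives
$$\nu(dw)=\frac{\sqrt{2\pi}}{\beta\omega}\,1_{\{\Phi(w)\ge0\}}\,e^{-(\lambda+l)\Phi(w)}\varrho_S(w)\,dw\quad\text{on }L_S. \tag{13}$$
For $\eta=1$ the exponential factor is absent.

*Step 1: proof of (iii).* Given $\sigma$, the nonzero $W_i$ are independent normal variables truncated to half-lines. They remain so after tilting by $e^{x^TW}$, with variances at least $c(1+\|x\|_\infty)^{-2}$. By (B), the tilted conditional density of $b^TW/\|b_S\|$ is at most $C(1+\|x\|_\infty)$. Its value at $0$ is the integral over $L_S$ of the tilted conditional density of $W$.

Since $1/(\beta\omega)\le CN$, for every set $\mathcal A$ of sign patterns we get
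$$\int_{\{\sigma\in\mathcal A\}}e^{x^Tw}\,d\nu\le CN(1+\|x\|_\infty)\,\mathbb E[e^{x^TW};\sigma\in\mathcal A]. \tag{14}$$
The density of $W_i$ on $y\ne0$ is at most $Cpe^{-y^2/3}$. Hence
$$\log\mathbb Ee^{x_i(W_i-\mathbb EW_i)}\le\mathbb E[e^{x_iW_i}-1-x_iW_i]\le Cpx_i^2e^{x_i^2}.$$
With (12) and (14), this proves (iii).

*Step 2: a weak limit.* Put $d=b/(\sqrt p\,\|b\|)$. From (9), (10) and $a^Tb=0$,
$$p\|d\|^2=1,\quad\|d\|_\infty\le C\sqrt{\frac{\log N}N},\quad p\|d\|_1\le\sqrt s,\quad p\sum_id_i=o(\sqrt s). \tag{15}$$
Let $V=\sum_iV_i$, where $V_i=(f(W_i)/\sqrt s,\ d_iW_i)$.

By (12), (15), $\mathbb Ef(Y)=0$ and $\mathbb EY^2=1$, the vector $((|S|-s)/\sqrt s,\,V)$ has mean $o(1)$ and covariance $\operatorname{diag}(1,\varsigma^2,1)+o(1)$. Lyapunov's condition holds, so this vector is asymptotically normal. Fourier inversion in the lattice variable gives
$$\sqrt{2\pi s}\;\mathbb E[e^{\mathrm iy^TV};|S|=s]=\frac1{\sqrt{2\pi}}\int_{-\pi\sqrt s}^{\pi\sqrt s}\mathbb Ee^{\mathrm ix(|S|-s)/\sqrt s+\mathrm iy^TV}\,dx.$$

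The integrand is a product over $i$. Its $i$th factor has modulus at most
$$\exp\big\{-q_i(1-q_i)\,\mathbb E[1-\cos(x/\sqrt s+y^TV_i)\mid W_i\ne0]\big\}.$$
Since $1-\cos(u+u')\ge\frac12(1-\cos u)-\frac12u'^2$, the integrand is bounded by $e^{-cx^2+C\|y\|^2}$. By dominated convergence, $\mathbb P(|S|=s)\sim\beta$, and the law of $V$ given $|S|=s$ converges to $\mathcal N(0,\operatorname{diag}(\varsigma^2,1))$.

*Step 3: proof of (i).* Let $\mathcal T$ be the set of patterns with $|S|=s$ such that
$$\big|\|d_S\|^2-1\big|\le\epsilon_N,\qquad\Big|\sum_{i\in S}(\eta-\sigma_i)d_i\Big|\le\epsilon_N\sqrt s.$$
Let $\epsilon_N\to0$ slowly enough. By (15) and Bernstein's inequality, these two conditions fail with probability $O(N^{-2})$. Thus $\nu(\sigma\notin\mathcal T)\to0$ by (14).

Given $\sigma$, we have $V_i=W_i\,((\eta-\sigma_i)/\sqrt s,\ d_i)$. So for $\sigma\in\mathcal T$, the vector $V$ has a log-concave conditional density $\varrho_\sigma$, with covariance between $cI$ and $CI$. Lyapunov's theorem and (B) apply along any sequence of such patterns. Hence $\varrho_\sigma$ is within $o(1)$ of the normal density with the same mean and covariance, uniformly in its argument and in $\sigma\in\mathcal T$.

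These normal densities are uniformly bounded and uniformly Lipschitz. Therefore the weak convergence in Step 2 implies that
$$\bar\varrho=\beta^{-1}\sum_{\sigma\in\mathcal T}\mathbb P(\sigma)\varrho_\sigma$$
is bounded and converges locally uniformly to the density of $\mathcal N(0,\operatorname{diag}(\varsigma^2,1))$. For $\eta>1$, (13) and $\|d_S\|=1+o(1)$ give
$$\nu(\sigma\in\mathcal T)\sim\frac{\sqrt{2\pi}}\omega\int_0^\infty e^{-(\lambda+l)\sqrt s\,y}\,\bar\varrho(y,0)\,dy\sim\frac{\sqrt{2\pi}}{\omega}\cdot\frac1{2\pi\varsigma\lambda\sqrt s}=1. \tag{16}$$
For $\eta=1$ the corresponding expression is $\sqrt{2\pi}\,\bar\varrho(0)\to1$.

*Step 4: proof of (ii).* Condition on $\sigma\in\mathcal T$ and on one coordinate $W_i$. The covariance of $V$ is still at least $cI$, so its conditional density is bounded by (B). The computation (16) therefore gives
$$\int_{\{\sigma\in\mathcal T\}}\sum_{i\in S}e^{w_i^2/4}\,d\nu\le Cs\max_{i,\ \sigma_i\ne0}\mathbb E[e^{W_i^2/4}\mid\sigma_i]\le CN.$$
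Markov's inequality proves (ii). $\square$

### 3.3. The conditional moments.

We first bound the dependence between two candidate portfolios.

**Proposition 5.** Let $G'$ be an $n\times m$ standard Gaussian matrix. Let $E_1,E_2\subset\mathbb R^m$ have dimension $n+1$, and suppose that the form $x^Ty$ on $E_1\times E_2$ has rank at most $j<n-2$. Let $u_1,u_2$ be unit vectors in $E_1\cap\ker G'$ and $E_2\cap\ker G'$, with independent random signs, and put $r=u_1^Tu_2$. On $\{|r|<1\}$, the law of $(u_1,u_2)$ has density at most
$$\frac n{n-j-2}\,(1-r^2)^{-n/2}$$
with respect to the product of the uniform laws on the two spheres.

**Proof.** By the Kac–Rice formula [3, Chapter 6], the zeros of $(x,y)\mapsto(G'x,G'y)$ on the product of the spheres have intensity
$$(2\pi)^{-n}(1-r^2)^{-n/2}\,\mathbb E\big[|\det G'B_1|\,|\det G'B_2|\ \big|\ G'x=G'y=0\big].$$
Here $r=x^Ty$, and $B_1,B_2$ are orthonormal bases of the tangent spaces. The corresponding intensity on one sphere is $(2\pi)^{-n/2}\prod_{i\le n}\mathbb E\chi_i$, where $\chi_i$ is a chi variable with $i$ degrees of freedom.

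The conditioning projects $B_1$ and $B_2$ onto $\{x,y\}^\perp$. Projection does not increase volumes, so for an upper bound we may replace the projected bases by orthonormal bases of their spans. The matrix of inner products between these bases has rank at most $j+2$. By a singular value decomposition, we may assume that only the first $j+2$ columns of the two Gaussian matrices are correlated.

Apply Gram–Schmidt, and use Cauchy–Schwarz on the volumes spanned by these first columns. The expectation is then at most
$$\prod_{i\le n-j-2}(\mathbb E\chi_i)^2\prod_{i=n-j-1}^ni.$$
Divide by the product of the two single intensities and use $(\mathbb E\chi_i)^2\ge i-1$. $\square$

**Proposition 6.** Along every sequence of regular pairs, $\mathbb E|Z/\hat Z-1|\to0$ under $Q_{a,b}$.

**Proof.** Realize $K$ as $b^\perp\cap\ker(G'\Pi)$, where $G'$ is standard Gaussian with $n=N-1$ rows. By (10), $\|\hat a_S\|^2=O(p)$. So $\Pi$ is injective on $L_S$, with Jacobian $1-O(p)$.

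For each $S$, choose $w^S$ on the line $K\cap L_S$, with an independent random sign and an independent length $\|\Pi w^S\|\sim\chi_N$. Then $\Pi w^S$ is standard Gaussian in $\Pi L_S$. By (11), its preimage $w^S$ has a law $\gamma_S$ satisfying
$$2\gamma_S=(1-O(p))\,\hat Z\,e^{A^2/2}\nu\quad\text{on }L_S\cap\mathcal C. \tag{17}$$
Moreover, $Z$ counts the sets $S$ with $w^S\in\pm\mathcal C$.

*First moment.* Let $\mathcal R=\{w:N/2\le\|\Pi w\|^2\le2N\}$. Because $\mathcal C$ is a cone, (17) shows that $\mathcal R$ carries a fraction $1-o(1)$ of the measure $e^{A^2/2}\nu$. On $\mathcal R\cap L_S$ we have $\|w\|^2\le3N$, so
$$|\hat a^Tw|+|A(w)|\le Cp\sqrt m. \tag{18}$$

Apply Proposition 4(iii) with $x=\tau\hat a$ and $|\tau|\le\sqrt m$. Chernoff's bound gives $\nu(|A|>u)\le CN^2e^{-cu^2/p}$ for $u$ in the range (18). Since $p\log N\to0$, for every fixed $\epsilon\in(0,1)$,
$$\int_{\mathcal R\cap\{|A|>\epsilon\}}e^{A^2/2}\,d\nu\to0.$$
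With Proposition 4(i) and (17), and as $\epsilon$ is arbitrary, this gives $\mathbb EZ/\hat Z\to1$.

Now fix $\epsilon$ and define
$$\mathcal G=\Big\{w\in\mathcal C\cap\mathcal R:\ |A(w)|\le\epsilon,\ \sum_{i:\,w_i\ne0}e^{w_i^2/4}\le N/\epsilon\Big\}.$$
Let $Z'\le Z$ count the sets $S$ with $w^S\in\pm\mathcal G$. By Proposition 4(ii),
$$\mathbb EZ'/\hat Z\ge1-C\epsilon-o(1). \tag{19}$$

*Pairs with large overlap.* Put $\delta_N=(\log(1/p))^{-1/2}$. For a given $S$, at most $\binom ms2^sp^{\delta_NN}$ sets $S'$ satisfy $|S\cap S'|>\delta_NN$. By (3), (9) and (10), $\hat Z\ge\binom mse^{-CN}$. These pairs, including the diagonal, therefore contribute at most
$$\mathbb EZ\cdot\binom ms2^sp^{\delta_NN}=o(\hat Z^2)$$
to $\mathbb EZ'^2$.

*Pairs with small overlap.* Suppose that $k=|S\cap S'|\le\delta_NN$. The inner product on $\Pi L_S\times\Pi L_{S'}$ has rank at most $k+1$. For $w,w'\in\mathcal G$ with these supports, put $R=w^T\Pi w'$. Hölder's inequality and (18) give
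$$|R|\le\sqrt k\,\|w\|_4\|w'\|_4+CpN\le\delta_N'N,$$
where $\delta_N'\to0$.

The cosine $r$ of the angle between $\Pi w$ and $\Pi w'$ thus satisfies $|r|\le2|R|/N=o(1)$. Hence $(1-r^2)^{-n/2}\le e^{4T}$, where $T=R^2/N$. By Proposition 5 and (17), these pairs contribute at most
$$(1+o(1))\,\hat Z^2e^{\epsilon^2}\int_{\mathcal G}\int_{\{T\le\delta_N'^2N\}}e^{4T}\,\nu(dw)\,\nu(dw'). \tag{20}$$

Fix $w'\in\mathcal G$ and take $x=\tau\Pi w'$ with $|\tau|\le1/4$. Then $x^Ta=0$. By (10) and (18), each entry of $\Pi w'$ differs from that of $w'$ by $O(p)$. The definition of $\mathcal G$ therefore gives $\|x\|_\infty\le\sqrt N$ and $\sum_ix_i^2e^{x_i^2}\le C_\epsilon N\tau^2$. By Proposition 4(iii),
$$\int e^{\tau R}\,\nu(dw)\le CN^2e^{C_\epsilon pN\tau^2},$$
and hence
$$\nu(T>u)\le CN^2\exp\big(-c_\epsilon\min\{u/p,\sqrt{Nu}\}\big).$$

Fix $u_0>0$. For $u_0\le u\le\delta_N'^2N$, the minimum is at least $u\min\{1/p,1/\delta_N'\}$. It is also at least $\min\{u_0/p,\sqrt{Nu_0}\}\gg\log N$. So for large $N$, $\nu(T>u)\le CN^{-1}e^{-5u}$ throughout this range.

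The inner integral in (20) is thus at most $e^{4u_0}+o(1)$, uniformly in $w'$. As $u_0$ is arbitrary,
$$\mathbb EZ'^2/\hat Z^2\le e^{\epsilon^2}+o(1). \tag{21}$$

By (19) and (21), $\mathbb E|Z'/\hat Z-1|\le C\sqrt\epsilon+o(1)$. Also $\mathbb E(Z-Z')/\hat Z\le C\epsilon+o(1)$. Letting $\epsilon\to0$ completes the proof. $\square$

**Proof of Theorem 2.1.** Take $(a,b)$ from Proposition 3. This pair is regular with probability tending to one, and $\hat Z=(1+o(1))\bar Ze^F$. Proposition 6 holds along every sequence of regular pairs, hence uniformly over them. By Proposition 3, replacing $Q_{a,b}$ by the true conditional law of $K$ changes probabilities by $o(1)$. $\square$

## 4. Applications.

### 4.1. The count and the equally weighted portfolio.

The equally weighted portfolio $\mathbf 1/m$ is a benchmark in [22]. Its distance from $K$ governs the leading fluctuation of the count.

**Theorem 4.1.** Suppose, in addition to Assumptions 1 and 2, that $m=o(N^{3/2})$. Put
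$$v_N=\theta p\sqrt{N/2}\to\infty,\qquad\xi_N=\frac{m^2\operatorname{dist}(\mathbf 1/m,K)^2-N}{\sqrt{2N}}.$$
There are deterministic numbers $c_N$ such that
$$\frac{\log Z_\eta-c_N}{v_N}=-\xi_N+o_P(1)\ \Longrightarrow\ \mathcal N(0,1).$$
In particular, for any deterministic sequence and any fixed factor, the probability that $Z_\eta$ lies within that factor of the sequence tends to zero.

**Proof.** Put $D=F+\frac12p\theta\|P^\perp\mathbf 1\|^2$, and rotate $K$ with generator $\Omega$. Since $h^*$ is stationary,
$$\dot F=-\tfrac12h^{*T}\dot Ph^*=-b^{*T}\Omega a^*.$$
The second term of $D$ has derivative $b_0^T\Omega a_0$. By Proposition 2,
$$\|\nabla D\|\le\|b^*-b_0\|\,\|a^*\|+\|b_0\|\,\|a^*-a_0\|=o_P(p\sqrt{Nm}).$$
We also have the deterministic bound $\|\nabla D\|\le Cp^{3/2}\|\mathbf 1\|_-^2$. By (5), the convergence therefore holds in $L^2$.

Now (A) with $k=2$ gives $\operatorname{Var}D=o(Np^2)$. Hence
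$$F=\mathbb ED-\tfrac12p\theta N-v_N\xi_N+o_P(v_N).$$
The beta law of $\|P^\perp\mathbf 1\|^2/m$ shows that $\xi_N\Rightarrow\mathcal N(0,1)$. Theorem 2.1 completes the proof. $\square$

### 4.2. What the second phase selects.

Write $\kappa_\eta$ and $\theta_\eta$ to display the dependence on $\eta$.

**Proposition 7.** Let the returns be i.i.d. with law $\mathcal N(\rho\mathbf 1,\sigma_0^2I)$, let Assumption 2 hold, and fix $\epsilon>0$. There is $c_\epsilon>0$ such that, with probability tending to one, all but a fraction $e^{-c_\epsilon N}$ of the solutions of (2) have gross exposure at least $\eta-\epsilon$ and true variance within a factor $1\pm\epsilon$ of
$$\frac{\sigma_0^2}{\theta_\eta N}.$$
Moreover, $Z_1/Z_\eta=(2\kappa_\eta)^{-N}e^{o_P(N)}$.

**Proof.** The line $K\cap\mathbb R^S$ is distributed as the span of a standard Gaussian vector in $\mathbb R^S$. On $\mathcal C$, the density of that vector is at most $\kappa^s$ times the joint density of $s$ independent copies of $Y$.

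Apply Cramér's bound to the averages of $Y$, $|Y|$ and $Y^2$, whose means are $\sqrt\theta$, $\eta\sqrt\theta$ and $1$. It shows that the expected number of exceptional solutions is at most $\binom ms\kappa^se^{-2c_\epsilon N}$ for large $N$.

Theorem 2.1 and Proposition 2(i) give $Z_\eta=\binom ms\kappa^se^{o_P(N)}$. This proves the last assertion, and Markov's inequality proves the first. $\square$

For $\eta>1$ we have $\kappa_\eta>1/2$, so the second phase retains an exponentially small fraction of the sparsest portfolios. Since $\theta_1=2/\pi$, almost all retained portfolios have true variance close to $\pi\sigma_0^2/(2N)$. Before the second phase, the typical variance exceeds $\eta^2\sigma_0^2/N$, because $\theta_\eta=(\mathbb E|Y|)^2/\eta^2<\eta^{-2}$. For $\eta\ge\sqrt{\pi/2}$, the second phase therefore lowers the typical true risk of a sparsest solution in this model.

## 5. Conclusions.

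Under Assumptions 1 and 2, one convex–concave problem counts the sparsest sample Markowitz portfolios with relative error tending to zero in probability. The same problem with $\eta=1$ counts the vertices that the two-phase approach can return. The formula remains accurate for $m=o(N^{3/2})$, where the count is not concentrated.

The results are asymptotic, and we have made no numerical tests. They do not cover $m=O(N\log N)$, a market factor with loadings of nonzero mean, or other return laws under which $K$ is not uniformly distributed. For $m=O(N\log N)$, both the sup-norm estimate for the saddle point and the tail bounds in Proposition 6 would need to be replaced.
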